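\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\def\bsf{\boldsymbol{f}}
\def\bsu{\boldsymbol{u}}
\def\bsphi{\boldsymbol{\phi}}
\def\bsom{\boldsymbol{\omega}}

\begin{document}

\title{An order barrier for totally nonnegative inverses\\ of beam matrices on uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Green's function of a clamped beam is totally nonnegative, so the deflection never has more sign changes than the load. We observe that the inverses of the seven-diagonal matrices of Kurmanbek, Erlangga and Amanbek share this property, and ask how accurate such a discretization can be. On uniform meshes, every linear scheme whose solution matrix has nonnegative entries and nonnegative $3\times3$ minors has order at most four and error constant at least $1/720$. No band or Toeplitz structure is assumed, and both bounds are attained. For near Toeplitz matrices with $2w+1\ge7$ diagonals and totally nonnegative inverse, the best constant is $11/720+1/(72(w-2))$. We also construct schemes of every order with positive entries and positive $2\times2$ minors, and a totally nonnegative scheme of order five on a nonuniform mesh.
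\end{abstract}

\noindent\textbf{Keywords.} seven-diagonal matrices, near Toeplitz, total nonnegativity, order barrier, clamped beam.

\section{Introduction}

The inverse of a finite difference matrix is a discrete Green's function, and one would like it to inherit the sign properties of the continuous one. For strings and beams these go well beyond positivity. Gantmacher and Krein~\cite{GK} showed that the Green's function is \emph{totally nonnegative} (TN), that is, all of its minors are nonnegative. This is why a deflection has no more sign changes than its load, and it underlies the oscillation theory of the vibration modes.

We consider the clamped beam
\begin{equation}\label{eq:beam}
u''''=f\ \text{ in }(0,1),\qquad u(0)=u'(0)=u(1)=u'(1)=0 .
\end{equation}
In connection with this problem, Kurmanbek, Erlangga and Amanbek~\cite{KEA} inverted the symmetric, centrosymmetric $n\times n$ matrices
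\begin{equation}\label{eq:A}
A_n^{\sigma}=\begin{pmatrix}
44+12\sigma&-38-\sigma&12&-1\\
-38-\sigma&56&-39&12&-1\\
12&-39&56&-39&12&-1\\
-1&12&-39&56&-39&12&-1\\
&\ddots&\ddots&\ddots&\ddots&\ddots&\ddots
\end{pmatrix},\qquad \sigma\in\{1,2\},\quad n\ge7 .
\end{equation}
The interior rows are six times the fourth-order central stencil. We shall see that both inverses are TN. Can a wider stencil, other corner entries, or an averaged right-hand side raise the order beyond four and keep this property?

To cover all of these at once, we call a \emph{scheme} any sequence $K=(K_n)$ of real $n\times n$ matrices, with $n$ in an infinite set. Unless stated otherwise, the mesh is uniform: $x_i=ih$ with $h=1/(n+1)$. Bold letters denote vectors of values at $x_1,\dots,x_n$, and $K_n\bsf$ is the approximation to $\bsu$. For~\eqref{eq:A}, $K_n=6h^4(A_n^\sigma)^{-1}$. A scheme has \emph{order} $r$ if $\|K_n\bsf-\bsu\|_\infty=O(h^r)$ for every $f\in C^\infty[0,1]$. Its \emph{error constant} is
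\begin{equation}\label{eq:c}
c(K)=\sup_{0\ne f\in C_c^\infty(0,1)}\ \limsup_{n\to\infty}\frac{\|K_n\bsf-\bsu\|_\infty}{h^4\|f\|_\infty}\in[0,\infty].
\end{equation}
A scheme of order greater than four has $c(K)=0$.

The answer is no. Our main result, Theorem~\ref{thm:main}, shows that
\[
c(K)\ge \frac1{720}
\]
whenever the entries and the $3\times3$ minors of $K_n$ are nonnegative, and this bound is sharp. The theorem covers clamped problems of every even order; for $-u''=f$ it shows that Numerov's method is optimal among schemes with nonnegative entries and $2\times2$ minors. Theorem~\ref{thm:band} gives the best constant for near Toeplitz beam matrices with TN inverse, for each bandwidth from seven on. The barrier disappears if $3\times3$ minors are replaced by $2\times2$ minors (Theorem~\ref{thm:tp2}). It can also be broken by letting the cells alternate in length (Theorem~\ref{thm:five}).

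Earlier work on such matrices mostly concerns the signs of the entries of the inverse. Meek~\cite{Meek} derived positivity for five-diagonal Toeplitz matrices from the location of the zeros of the symbol. Five-diagonal beam matrices are treated in~\cite{KEA2}, and high-order schemes for second-order equations in~\cite{LZ,CZ}. The arXiv version of~\cite{KEA} infers positivity of $(A_n^\sigma)^{-1}$ from positive definiteness, which is not sufficient; Theorem~\ref{thm:seven} supplies a proof. Ben-Artzi and Katriel~\cite{BK} showed that the fourth-order compact scheme analyzed in~\cite{FBC} is the sampled Green's function. That scheme turns out to attain our bound.

Our theorem is modeled on the order barriers of Godunov~\cite{God}, Dahlquist~\cite{Dah}, and Bolley and Crouzeix~\cite{BC} for evolution problems. The idea of testing nonnegative weights against a nonnegative function is familiar from Godunov's theorem. We know of no earlier barrier of this kind for discrete Green's matrices.

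Section~\ref{sec:prelim} collects the tools. Near Toeplitz matrices are treated in Section~\ref{sec:near} and arbitrary schemes in Section~\ref{sec:general}. Section~\ref{sec:ex} contains the two constructions that escape the barrier, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

The material in this section is classical. For $m\ge1$, let $G$ be the Green's function of
\begin{equation}\label{eq:2m}
(-1)^mu^{(2m)}=f,\qquad u^{(k)}(0)=u^{(k)}(1)=0\quad(0\le k<m).
\end{equation}
It is a TN kernel~\cite[Chapter~10]{Kar}, and $G(x,y)=G(y,x)=G(1-x,1-y)$. We take $m=2$ except in Lemma~\ref{lem:G} and Section~\ref{sec:general}. In that case
\begin{equation}\label{eq:G}
G(x,y)=\tfrac16y^2(1-x)^2(3x-y-2xy),\qquad y\le x .
\end{equation}
We put $\omega(x)=x^2(1-x)^2$. A matrix $[a_{ij}]$ is called \emph{checkerboard TN} if $[(-1)^{i+j}a_{ij}]$ is TN.

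\begin{lemma}\label{lem:TN}
\begin{enumerate}
\item[(i)] Products and submatrices of TN matrices are TN.
\item[(ii)] A nonsingular matrix is checkerboard TN if and only if its inverse is TN.
\item[(iii)] Nonnegative bidiagonal matrices are TN. So are nonnegative tridiagonal matrices that are weakly diagonally dominant by rows.
\item[(iv)] Let $\sum b_kz^k$ be a nonzero polynomial. If all finite Toeplitz matrices $[b_{j-i}]$ are TN, then its zeros are real and nonpositive.
\end{enumerate}
\end{lemma}
\begin{proof}
See~\cite{GK,Pin} for (i)--(iii) and~\cite{ASW} for (iv).
\end{proof}

Next is the Euler--Maclaurin formula with jumps. Here $B_k(t)$ is the Bernoulli polynomial, $B_k=B_k(0)$, and $\{t\}$ is the fractional part. We write $[F]_\xi=F(\xi+)-F(\xi-)$.

\begin{lemma}\label{lem:EM}
Let $F$ be continuous, compactly supported and piecewise smooth, with finitely many break points $\xi$. For $r\ge2$, $T>0$ and $a\in\mathbb R$,
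\[
T\sum_{j\in\mathbb Z}F(a+jT)-\int F=-\sum_\xi\sum_{k=2}^{r-1}\frac{T^k}{k!}B_k\Big(\Big\{\frac{a-\xi}T\Big\}\Big)[F^{(k-1)}]_\xi+O(T^r).
\]
The implied constant is at most the piecewise $C^r$ norm of $F$ times a number depending only on $r$, the number of break points and the diameter of the support.
\end{lemma}

\begin{lemma}\label{lem:G}
Let $V$ be the space of polynomials of degree less than $2m$ that are divisible by $(1-x)^m$.
\begin{enumerate}
\item[(i)] $G(x,y)-(-1)^m(x-y)_+^{2m-1}/(2m-1)!$ is a polynomial.
\item[(ii)] On $[y,1]$, the function $G(\cdot,y)$ agrees with an element of $V$.
\item[(iii)] If $0<y_1<\dots<y_m<\xi_1<\dots<\xi_m<1$, then $\det[G(\xi_a,y_b)]>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow by solving~\eqref{eq:2m} with a point load. By (ii) and symmetry, $G=(1-x)^my^mQ(x,y)$ for $y\le x$, where $Q$ has degree less than $m$ in each variable. Let $\Delta$ be the determinant of the coefficient matrix of $Q$. By Vandermonde's formula, the determinant in (iii) is a positive multiple of $\Delta$. So is $\det[\partial_x^a\partial_y^bG(\frac12,\frac12)]_{0\le a,b<m}$. The latter is the Gram determinant of the independent functionals $v\mapsto v^{(a)}(\frac12)$ on $H_0^m(0,1)$, whose reproducing kernel is $G$. Hence $\Delta>0$.
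\end{proof}

Now take any mesh $0=x_0<\dots<x_{n+1}=1$, and put $x_{-1}=0$, $x_{n+2}=1$. Let $N_k$ be the cubic B-spline with knots $x_{k-2},\dots,x_{k+2}$ and integral $(x_{k+2}-x_{k-2})/4$. Then $N_1,\dots,N_n$ form a basis of the clamped cubic splines~\cite{dB}. We can therefore define $\Gamma_n=[\gamma_{ik}]$ by
\begin{equation}\label{eq:Gamma}
G(x_i,y)=\sum_{k=1}^n\gamma_{ik}N_k(y).
\end{equation}

\begin{lemma}\label{lem:Gamma}
The matrix $\Gamma_n$ is nonsingular and TN. Its inverse is five-diagonal, and solutions of~\eqref{eq:beam} satisfy
\begin{equation}\label{eq:peano}
(\Gamma_n^{-1}\bsu)_k=6(x_{k+2}-x_{k-2})\,u[x_{k-2},\dots,x_{k+2}]=\int_0^1N_kf .
\end{equation}
\end{lemma}
\begin{proof}
The second equality is Peano's formula for divided differences. By the boundary conditions, the middle expression equals $(D\bsu)_k$ for a five-diagonal matrix $D$. Integrating~\eqref{eq:Gamma} against $f$ gives $\Gamma_nD=I$.

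The divided difference table writes $D$ as a product of four rectangular bidiagonal matrices, each with opposite signs on its two diagonals. Thus $D$ or $-D$ is checkerboard TN. The diagonal of $D$ is positive, so it is $D$, and Lemma~\ref{lem:TN}(ii) applies.
\end{proof}

\section{The near Toeplitz case}\label{sec:near}

\subsection{Total nonnegativity of the seven-diagonal inverses}

\begin{theorem}\label{thm:seven}
For $\sigma\in\{1,2\}$ and $n\ge7$, the inverse of $A_n^\sigma$ is TN and has positive entries.
\end{theorem}
\begin{proof}
Let $T$ be $\operatorname{tridiag}(-1,2,-1)$, indexed by $0,\dots,n+1$, with the entries $(0,1)$ and $(n+1,n)$ changed to $-\sigma$. Multiplication shows that $A_n^\sigma$ is the principal submatrix of $T^2(T+6I)$ on the indices $1,\dots,n$. By Lemma~\ref{lem:TN} it is checkerboard TN.

Let $\alpha,\beta\subset\{1,\dots,n\}$ have equal size. By the Cauchy--Binet formula, the $(\alpha,\beta)$ minor of $|T|^2(|T|+6I)$ is at least
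\[
(\det|T|[\alpha,\alpha])^2\,\det(|T|+6I)[\alpha,\beta].
\]
The principal minors of $\operatorname{tridiag}(1,2,1)$ are positive. So are all minors of orders $n-1$ and $n$ of the $n\times n$ matrix $\operatorname{tridiag}(1,8,1)$. Hence $A_n^\sigma$ is nonsingular, and Cramer's rule shows that its inverse has positive entries.
\end{proof}

\begin{remark*}
The corners with $\sigma=2$, which~\cite{KEA} uses for the beam, do not give order four. Let $\zeta_{i-1}-8\zeta_i+\zeta_{i+1}=0$ with $\zeta_0=\zeta_{n+1}=1$, and put $\boldsymbol b=(4,-1,0,\dots,0,-1,4)^T$. For $f=1$ and $u=\omega/24$, substitution gives
\[
A_n^{\sigma}\bsu=6h^4\boldsymbol 1-\tfrac16h^3\boldsymbol b,\qquad A_n^{\sigma}(\boldsymbol 1-\boldsymbol\zeta)=(8-2\zeta_1)\boldsymbol b .
\]
The error at $x_i$ is therefore exactly $h^3(1-\zeta_i)/(48-12\zeta_1)$. The next theorem provides corners that restore order four and keep the inverse TN.
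\end{remark*}

\subsection{The best error constant for a given bandwidth}

We call a sequence $(A_n)$ \emph{near Toeplitz with $2w+1$ diagonals} if, outside two diagonal corner blocks of bounded size, its entries are $a_{j-i}$. Here the $a_k$ are real, do not depend on $n$, and vanish for $|k|>w$. The corner blocks are arbitrary, and symmetry is not required.

\begin{theorem}\label{thm:band}
Let $w\ge3$. If $(A_n)$ is near Toeplitz with $2w+1$ diagonals and every $A_n$ has a TN inverse, then the scheme $K_n=h^4A_n^{-1}$ satisfies
\[
c(K)\ge\beta_w:=\frac{11}{720}+\frac1{72(w-2)} .
\]
Equality holds for a scheme of this kind that has order four. For $w=3$ it has the interior rows of $A_n^\sigma/6$, and $\beta_3=7/240$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Assume that $c=c(K)<\infty$. Put $a(\theta)=\sum a_je^{\mathrm ij\theta}$ and write $\theta^4-a(\theta)=\beta\theta^k+O(\theta^{k+1})$ with $\beta\ne0$. For $f,\phi\in C_c^\infty(0,1)$ we have
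\[
h\,\bsphi^T(h^4\bsf-A_n\bsu)=h\,(A_n^T\bsphi)^T(K_n\bsf-\bsu).
\]
For large $n$, only Toeplitz rows are paired with nonzero values of $\phi$. By Taylor's formula, the left side is $\beta(-\mathrm ih)^k\int\phi u^{(k)}+o(h^k)$ and the right side is $O(h^{\min(k,4)+4})$. Since the integral can be nonzero, $k\ge8$.

Thus $a(\theta)=\theta^4-\beta\theta^8+O(\theta^9)$, where $\beta$ is now real and possibly zero. Dividing the same identity by $h^8$ gives
\[
\Big|\beta\int\phi''''f\Big|\le c\,\|\phi''''\|_{L^1}\|f\|_\infty .
\]
Taking the supremum over $f$ yields $c\ge|\beta|$.

By Lemma~\ref{lem:TN}(ii), all Toeplitz matrices $[(-1)^{j-i}a_{j-i}]$ are TN. By Lemma~\ref{lem:TN}(iv), the zeros of $\sum a_jz^{j+w}$ are real and nonnegative. Exactly four of them equal $1$. Let $z_1,\dots,z_J$ be the other positive zeros, so that $J\le2w-4$. With $s=2-2\cos\theta$ and $v_j=z_j/(1-z_j)^2$,
\[
|a(\theta)|=s^2\prod_{j=1}^J(1+v_js)^{1/2}.
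\]
Since $\log(s/\theta^2)=-\theta^2/12-\theta^4/1440+O(\theta^6)$, we obtain
\begin{equation}\label{eq:log}
\log\frac{|a(\theta)|}{\theta^4}=\Big(\frac12\sum v_j-\frac16\Big)\theta^2-\Big(\frac1{720}+\frac1{24}\sum v_j+\frac14\sum v_j^2\Big)\theta^4+O(\theta^6).
\end{equation}
Hence $\sum v_j=1/3$ and $\beta=\frac{11}{720}+\frac14\sum v_j^2$. The Cauchy--Schwarz inequality gives $\beta\ge\beta_w$.

\emph{Construction.} Let $P_n=h^4\operatorname{diag}(\int N_k)^{-1}\Gamma_n^{-1}$. By~\eqref{eq:peano}, this is the Toeplitz matrix with stencil $(1,-4,6,-4,1)$, except that its first row is $(12,-6,\frac43,0,\dots)$ and its last row is the reverse of this. Let $L_n$ be $\operatorname{tridiag}(-1,2,-1)$ with first and last diagonal entries equal to $1$. Put
\[
d=w-2,\qquad M_n=I+\frac1{6d}L_n,\qquad A_n=M_n^dP_n .
\]
By Lemmas~\ref{lem:TN} and~\ref{lem:Gamma}, $A_n^{-1}$ is TN. By~\eqref{eq:log}, the symbol is
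\[
s^2\Big(1+\frac s{6d}\Big)^d=\theta^4-\beta_w\theta^8+O(\theta^{10}).
\]

We first bound the inverse. Since $N_j(x_j)\ge7/12$ and $G(x,y)\le C\omega(y)$, formula~\eqref{eq:Gamma} gives $0\le\gamma_{ij}\le C\omega(x_j)$. The matrix $M_n^{-1}$ is symmetric and nonnegative, with row sums $1$. Moreover $L_n\bsom=O(h^2)$ and $\omega(x_j)\ge h^2/4$. Therefore
\[
M_n^{-1}\bsom=\bsom-\tfrac1{6d}M_n^{-1}L_n\bsom\le C\bsom ,
\]
and it follows that
\begin{equation}\label{eq:entry}
0\le(A_n^{-1})_{ij}\le Ch^{-3}\omega(x_j).
\end{equation}

Let $\boldsymbol\rho=h^4\bsf-A_n\bsu$. By~\eqref{eq:peano}, $P_n\bsu=h^4\bsf+O(h^5)$. As $M_n$ has row sums $1$, we get $\rho_j=O(h^5)$ in every row. Outside the first and last $w$ rows, the symbol gives $\rho_j=O(h^8)$. By~\eqref{eq:entry}, the error $A_n^{-1}\boldsymbol\rho$ is $O(h^{-3}(h^2h^5+h^{-1}h^8))=O(h^4)$.

If $f\in C_c^\infty(0,1)$, then $\boldsymbol\rho$ vanishes near the ends by~\eqref{eq:peano}. Hence $\boldsymbol\rho=\beta_wh^4A_n\bsf+O(h^{10})$ in all rows, and the error is $\beta_wh^4\bsf+O(h^6)$.
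\end{proof}

\section{The general case}\label{sec:general}

An arbitrary scheme has no symbol, and its entries may vary irregularly from row to row. We use instead that $G$ has rank $m$ on each side of the diagonal. A minor of order $m+1$ then compares an entry of $K_n$ with a rank-$m$ extrapolation from distant rows and columns. For an accurate scheme, this extrapolation acts on average like the trapezoidal rule, whose error has a known sign.

The argument works for~\eqref{eq:2m} with any $m$. Put
\[
q=4\lceil m/2\rceil,\qquad l=q-2m\in\{0,2\},\qquad \kappa_m=\frac{|B_q|}{q\,(2m-1)!\,l!},
\]
so that $\kappa_1=1/240$ and $\kappa_2=1/720$. Define $c(K)$ as in~\eqref{eq:c}, with the denominator replaced by $h^q\|f^{(l)}\|_\infty=h^q\|u^{(q)}\|_\infty$. For $m=2$ nothing changes.

\subsection{The order barrier}

\begin{theorem}\label{thm:main}
Let $K$ be a scheme for~\eqref{eq:2m} on uniform meshes. If the entries and the minors of order $m+1$ of every $K_n$ are nonnegative, then
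\[
c(K)\ge\kappa_m .
\]
In particular, the order of $K$ is at most $q$.
\end{theorem}

\begin{proof}
Assume that $c=c(K)<\infty$. Write $K_n=[k_{ij}]$ and $E_nf=K_n\bsf-\bsu$, where $u$ solves~\eqref{eq:2m}. Let $\Omega=[\frac13,\frac23]$, and let $X$ be the Fr\'echet space of smooth functions supported in $\Omega$. The seminorms $h^{-q}\|E_nf\|_\infty$ are continuous and pointwise bounded on $X$. By the Banach--Steinhaus theorem they are equicontinuous, so
\begin{equation}\label{eq:BS}
f_n\to f\text{ in }X\quad\Longrightarrow\quad \limsup_{n\to\infty} h^{-q}\|E_nf_n\|_\infty\le c\,\|f^{(l)}\|_\infty .
\end{equation}
Apply $K_n$ to a nonnegative function in $C_c^\infty(0,1)$ that equals $1$ on $\Omega$. Since $k_{ij}\ge0$, this gives
\begin{equation}\label{eq:rowsum}
\sum_{x_j\in\Omega}|k_{ij}|\le C\quad\text{for all }i\text{ and }n.
\end{equation}

\emph{Step 1: a one-sided bound for each entry.} Fix nonzero, nonnegative $\phi_1,\dots,\phi_m\in C_c^\infty(0,\frac13)$, each supported to the left of the next. Fix $\xi_1<\dots<\xi_m$ in $(\frac23,1)$, and choose indices $i_a=i_a(n)$ with $x_{i_a}\to\xi_a$. Let $p_b$ be the solution for the load $\phi_b$. By Lemma~\ref{lem:G}, $p_b$ agrees on $[\frac13,1]$ with an element of $V$, and $\det[p_b(\xi_a)]>0$. Put
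\[
S_n=[(K_n\bsphi_b)_{i_a}]_{a,b},\qquad v_i=((K_n\bsphi_b)_i)_b,\qquad z_j=(k_{i_aj})_a .
\]
Then $S_n=[p_b(x_{i_a})]+O(h^q)$ and $v_i=(p_b(x_i))_b+O(h^q)$. In particular, for large $n$, $\det S_n>0$ and $S_n^{-1}$ is bounded.

Let $x_i,x_j\in\Omega$ and consider
\[
\det\begin{pmatrix}v_i^T&k_{ij}\\ S_n&z_j\end{pmatrix}=(-1)^m\det S_n\,\big(k_{ij}-v_i^TS_n^{-1}z_j\big).
\]
By multilinearity in the first $m$ columns, the left side is a nonnegative combination of minors of $K_n$ of order $m+1$. Their rows $i<i_1<\dots<i_m$ and their columns are in increasing order. With $(\lambda_{ia})_a=v_i^TS_n^{-1}$, we conclude that
\begin{equation}\label{eq:schur}
(-1)^m(k_{ij}-k^-_{ij})\ge0,\qquad k^-_{ij}:=\sum_{a=1}^m\lambda_{ia}k_{i_aj}.
\end{equation}
Let $\ell_{a,n}$ be the Lagrange basis of $V$ at the points $x_{i_a}$. It converges to the Lagrange basis $\ell_a$ at the points $\xi_a$. Since $p_b(x_i)=\sum_a\ell_{a,n}(x_i)p_b(x_{i_a})$, we have
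\begin{equation}\label{eq:lambda}
|\lambda_{ia}-\ell_{a,n}(x_i)|\le Ch^q,\qquad x_i\in\Omega .
\end{equation}

Reversing the order of both rows and columns preserves all hypotheses. The reflected construction thus gives numbers $k^+_{ij}$ with $(-1)^m(k_{ij}-k^+_{ij})\ge0$. Let $\widehat K_n$ have entries $k_{ij}^-$ for $j\le i$ and $k_{ij}^+$ for $j>i$, where $x_i,x_j\in\Omega$.

\emph{Step 2: a nonnegative average.} Choose an even, nonnegative $\psi_0\in C_c^\infty(\mathbb R)$ with
\[
\psi_0(t)=t^l/l!\ \text{ near }0,\qquad \|\psi_0^{(l)}\|_\infty=1 .
\]
For $l=0$ this is a cutoff function. For $l=2$, take $\psi_0(t)=\int_0^{|t|}(\eta_1-\eta_2)$. Here $\eta_1,\eta_2\ge0$ are smooth and compactly supported on $[0,\infty)$, with equal integrals and slopes at most $1$ in modulus, $\eta_1(t)=t$ near $0$, and $\eta_2$ is supported to the right of $\eta_1$.

Fix a nonnegative $\chi\in C_c^\infty(\frac13,\frac23)$ with $\int\chi=1$. Put $\psi(t)=\delta^l\psi_0(t/\delta)$, with $\delta\in(0,1)$ so small that $\chi(x)\psi(x-y)$ is supported in $\Omega\times\Omega$. Then $\|\psi^{(l)}\|_\infty=1$ and $\int\psi\le C\delta$. From now on $C$ is independent of $\delta$ and $n$, and $o(1)$ refers to $n\to\infty$ with $\delta$ fixed. For a matrix $Y=[y_{ij}]$ and for small $|t|$, define
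\[
\langle Y\rangle=h\sum_{i,j}y_{ij}\,\chi(x_i)\psi(x_i-x_j),\qquad
\Theta(t)=\int\chi(x)G(x,x-t)\,dx .
\]
Step 1 gives
\begin{equation}\label{eq:pos}
(-1)^m\big(\langle K_n\rangle-\langle\widehat K_n\rangle\big)\ge0 .
\end{equation}

\emph{Step 3: $\langle K_n\rangle$ is close to an integral.} The functions $\psi(x-\cdot)$ with $x\in\operatorname{supp}\chi$ form a compact subset of $X$. By~\eqref{eq:BS}, uniformly for $x_i\in\operatorname{supp}\chi$,
\[
\Big|\sum_jk_{ij}\psi(x_i-x_j)-\int G(x_i,x_i-t)\psi(t)\,dt\Big|\le(c+o(1))h^q .
\]
Multiply by $h\chi(x_i)$ and sum over $i$. The function $\chi(x)\int G(x,x-t)\psi(t)\,dt$ is smooth and compactly supported, so by Lemma~\ref{lem:EM} its sum differs from its integral by $o(h^q)$. Hence
\begin{equation}\label{eq:avgK}
\Big|\langle K_n\rangle-\int\Theta\psi\Big|\le(c+o(1))h^q .
\end{equation}

\emph{Step 4: $\langle\widehat K_n\rangle$ is close to the trapezoidal sum of that integral.} Consider the terms with $j\le i$, and write $i=j+d$. Replace $\lambda_{ia}$ in~\eqref{eq:schur} by $\ell_{a,n}(x_i)$. By~\eqref{eq:rowsum} and~\eqref{eq:lambda}, this changes their sum by at most
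\[
Ch^q\cdot h\sum_{d}\psi(dh)\le(C\delta+o(1))h^q .
\]
After the replacement the sum equals $\sum_a(K_n\boldsymbol g_{a,n})_{i_a}$, where
\[
g_{a,n}(y)=h\sum_{d\ge0}(\ell_{a,n}\chi)(y+dh)\,\psi(dh).
\]
These Riemann sums converge in $X$ to $g_a(y)=\int_0^\infty(\ell_a\chi)(y+t)\psi(t)\,dt$, and $\|g_a^{(l)}\|_\infty\le C\delta$. By~\eqref{eq:BS}, up to a further error of at most $(C\delta+o(1))h^q$, the sum is
\[
\sum_a\int G(x_{i_a},y)g_{a,n}(y)\,dy=h\sum_{d\ge0}\psi(dh)\Theta(dh).
\]
The equality holds because $\sum_a\ell_{a,n}(x)G(x_{i_a},y)=G(x,y)$ for $y\in\Omega$ and $x\ge y$, by Lemma~\ref{lem:G}(ii). The reflected argument for $j>i$ gives the terms with $d<0$. Together,
\begin{equation}\label{eq:avghat}
\Big|\langle\widehat K_n\rangle-h\sum_{d\in\mathbb Z}(\Theta\psi)(dh)\Big|\le(C\delta+o(1))h^q .
\end{equation}

\emph{Step 5: the sign of the quadrature error.} By Lemma~\ref{lem:G}(i), $\Theta(t)$ is a polynomial plus $(-1)^mt_+^{2m-1}/(2m-1)!$. So $\Theta\psi$ is smooth away from $0$. At $0$ only its derivative of order $q-1$ jumps, and the jump is $(-1)^m(q-1)!/((2m-1)!\,l!)$. Since $4$ divides $q$, we have $B_q<0$, and Lemma~\ref{lem:EM} gives
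\[
(-1)^m\Big(h\sum_{d}(\Theta\psi)(dh)-\int\Theta\psi\Big)=(\kappa_m+o(1))h^q .
\]
Combining this with~\eqref{eq:pos}, \eqref{eq:avgK} and~\eqref{eq:avghat} yields
\[
0\le c+C\delta-\kappa_m+o(1).
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

A scheme may be restricted to any infinite set of sizes. Hence a beam scheme of order greater than four on uniform meshes has a negative entry or a negative $3\times3$ minor for \emph{every} sufficiently large $n$.

\subsection{Schemes that attain the bound}

\begin{theorem}\label{thm:sharp}
For even $m$, the scheme $K_n=[hG(x_i,x_j)]$ is TN and has $c(K)=\kappa_m$. For $m=2$ it has order four. For $m=1$, Numerov's scheme is TN and has $c(K)=\kappa_1$.
\end{theorem}
\begin{proof}
Let $m$ be even. The matrix $K_n$ is TN because $G$ is. Apply Lemma~\ref{lem:EM} to $F=G(x_i,\cdot)f$, extended by zero. If $f\in C_c^\infty(0,1)$, the only break point is $x_i$, and the first jump is $[F^{(2m-1)}]_{x_i}=f(x_i)$. So the error is $\kappa_mh^{2m}\bsf+O(h^{2m+1})$.

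For $m=2$ and general $f$, the ends are also break points. Since $F'$ is continuous and $B_3=0$, the error is still $O(h^4)$, as is known from~\cite{FBC,BK}.

For $m=1$, let $T_n=\operatorname{tridiag}(-1,2,-1)$. Apart from terms in $f(0)$ and $f(1)$, which do not affect $c(K)$, Numerov's scheme is
\[
K_n=h^2T_n^{-1}\big(I-\tfrac1{12}T_n\big)=[hG(x_i,x_j)]-\tfrac1{12}h^2I .
\]
It is TN by Lemma~\ref{lem:TN}. Here $[F']_{x_i}=-f(x_i)$ and $[F''']_{x_i}=-3f''(x_i)$. For $f\in C_c^\infty(0,1)$, Lemma~\ref{lem:EM} gives the error $-h^4f''(x_i)/240+O(h^5)$.
\end{proof}

\section{Examples beyond the barrier}\label{sec:ex}

We return to the beam and show that Theorem~\ref{thm:main} needs both the minors of order three and the uniform mesh.

\subsection{Minors of order two}

\begin{theorem}\label{thm:tp2}
For every integer $r\ge5$ there is a scheme of order $r$ for~\eqref{eq:beam} on uniform meshes whose entries and $2\times2$ minors are positive for all large $n$.
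\end{theorem}
\begin{proof}
By Lemma~\ref{lem:EM}, uniformly over the nodes $x$,
\[
u(x)=h\sum_jG(x,x_j)f(x_j)+h^4(\mathcal L_hf)(x)+O(h^r).
\]
Here $(\mathcal L_hf)(x)$ is a linear combination of $f^{(b)}(0)$, $f^{(b)}(1)$ and $f^{(b)}(x)$ with $b\le r$, whose coefficients are fixed polynomials in $x$ and $h$. We realize this correction by a slowly varying kernel.

Put $\delta=h^{1/(r+12)}$. Choose $\eta\in C_c^\infty(1,2)$ with $\int\eta=1$ and $\int t^b\eta=0$ for $1\le b<r(r+12)$. Choose a smooth $\vartheta$ equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac23,1]$. Let
\[
Z(x,y)=\frac{\vartheta(x)}\delta\,\eta\Big(\frac{y-x}\delta\Big)+\frac{1-\vartheta(x)}\delta\,\eta\Big(\frac{x-y}\delta\Big).
\]
For small $h$ and $x\in[0,1]$, this vanishes unless $\delta<y<1-\delta$. By Taylor's formula, $\int Z(\cdot,y)f(y)\,dy=f+O(h^r)$ in $C^r[0,1]$. By Lemma~\ref{lem:EM}, replacing the integral by $h\sum_j$ costs $O(h^\nu\delta^{-\nu-r-1})$ in $C^r$ for every $\nu\ge2$, hence $O(h^r)$. Therefore the scheme
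\[
K_n=[h(G+R)(x_i,x_j)],\qquad R(\cdot,y)=h^4\mathcal L_hZ(\cdot,y),
\]
has order $r$.

Put $H=G(x,y)/\omega(x)$ and $\widetilde H=H+R(x,y)/\omega(x)$. Both are $C^2$ on $[h,1-h]^2$. It suffices to show that $\widetilde H>0$ and $\widetilde H\widetilde H_{xy}-\widetilde H_x\widetilde H_y>0$ there. Indeed, then $\partial_x\partial_y\log\widetilde H>0$, and integration over rectangles shows that all $2\times2$ minors are positive.

For $y\le x$, formula~\eqref{eq:G} gives
\[
H=\frac{y^2(3x-y-2xy)}{6x^2}\ge\frac{y^2(1-y)}3,\qquad HH_{xy}-H_xH_y=\frac{y^4}{12x^4}.
\]
The case $y\ge x$ follows by reflection. This settles $y\notin[\delta,1-\delta]$, where $R=0$.

For $y\in[\delta,1-\delta]$, the two quantities are at least $\delta^3/3$ and $\delta^4/12$, and $H,H_x,H_y,H_{xy}$ are $O(\delta^{-3})$. The functions $1/\omega$ and $(1/\omega)'$ are $O(h^{-3})$ on $[h,1-h]$. So $R/\omega$ and its corresponding derivatives are $O(h^{-3}h^4\delta^{-r-3})=O(\delta^9)$. Passing from $H$ to $\widetilde H$ thus changes the two quantities by $O(\delta^9)$ and $O(\delta^6)$, and both remain positive.
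\end{proof}

\subsection{A nonuniform mesh}

Let $n\ge4$ be even and $h=2/(3n+2)$. Take the mesh
\begin{equation}\label{eq:mesh}
x_{2k}=3kh,\qquad x_{2k+1}=(3k+1)h,
\end{equation}
whose cells have lengths $h,2h,h,\dots,2h,h$. Let $\Gamma_n$ be the matrix~\eqref{eq:Gamma} for this mesh, and put
\[
W_n=\frac h{800}\begin{pmatrix}
545&255\\
205&843&152\\
&152&843&205\\
&&\ddots&\ddots&\ddots\\
&&&152&843&205\\
&&&&255&545
\end{pmatrix}.
\]
The interior rows alternate between $(205,843,152)$ and $(152,843,205)$. By Lemma~\ref{lem:Gamma}, applying $\Gamma_nW_n$ requires one five-diagonal solve.

\begin{theorem}\label{thm:five}
On the mesh~\eqref{eq:mesh}, the scheme $K_n=\Gamma_nW_n$ for~\eqref{eq:beam} is TN and has order five.
\end{theorem}
\begin{proof}
Total nonnegativity follows from Lemmas~\ref{lem:TN} and~\ref{lem:Gamma}. For the order, put $\tau_j=(-1)^{j+1}7h/20$ and consider first
\[
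K_n^0=\big[\tfrac{3h}2(G+\tau_jG_y)(x_i,x_j)\big]=\Gamma_nW_n^0,\qquad
W_n^0=\big[\tfrac{3h}2(N_k+\tau_jN_k')(x_j)\big]_{k,j}.
\]
For odd $k\ge3$, the values of $N_k$ at $x_{k-1},x_k,x_{k+1}$ are $\frac4{15},\frac{13}{20},\frac1{12}$. Those of $hN_k'$ are $\frac25,\frac3{20},-\frac14$. Even $k$ follow by reflection. Hence $W_n^0$ and $W_n$ agree in rows $2,\dots,n-1$.

With $t=y/h$, we have $N_1=t^2-\frac{19}{36}t^3$ on $[0,h]$ and $N_1=(4-t)^3/12$ on $[3h,4h]$. So the first row of $W_n^0$ begins with $h(\frac{89}{96},\frac{41}{160})$, and that of $W_n^0-W_n$ with $h(\frac{59}{240},-\frac1{16})$. Put $g_i=G_{yy}(x_i,0)$. By~\eqref{eq:Gamma}, $\gamma_{i1}=h^2g_i/2$. The contribution of the first row to $((K_n^0-K_n)\bsf)_i$ is therefore
\begin{equation}\label{eq:corr}
h^3g_i\Big(\frac{59}{480}f(h)-\frac1{32}f(3h)\Big)=g_i\Big(\frac{11h^3}{120}f(0)+\frac{7h^4}{240}f'(0)\Big)+O(h^5).
\end{equation}

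Now let $F_1=G(x_i,\cdot)f$ and $F_2=G_y(x_i,\cdot)f$, extended by zero. The functions $F_1$, $F_1'$ and $F_2$ are continuous, with break points $0,x_i,1$, and
\[
(K_n^0\bsf)_i=\frac{3h}2\sum_k\Big(F_1-\frac{7h}{20}F_2\Big)(3kh)+\frac{3h}2\sum_k\Big(F_1+\frac{7h}{20}F_2\Big)(h+3kh).
\]
Apply Lemma~\ref{lem:EM} with $T=3h$, using
\[
B_2(\tfrac13)-B_2=-\tfrac29,\qquad B_3(\tfrac13)=\tfrac1{27},\qquad B_4(\tfrac13)+B_4=-\tfrac7{405}.
\]
The integrals of $F_2$ cancel. Up to $O(h^5)$, uniformly in $i$, the error $(K_n^0\bsf)_i-u(x_i)$ is a sum over the break points. A break point $\xi\in3h\mathbb Z$ contributes
\[
-\frac{h^3}{12}[F_1'']_\xi+\frac{7h^3}{40}[F_2']_\xi+\frac{7h^4}{240}\big([F_1''']_\xi-[F_2'']_\xi\big).
\]

At $\xi=x_i$ with $i$ even, the first two jumps vanish and the last two both equal $f(x_i)$. The contribution is zero. The mesh and both schemes are invariant under $x\mapsto1-x$, so the same holds for odd $i$.

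At $\xi=0$ we have $[F_1'']=[F_2']=g_if(0)$ and $[F_1''']-[F_2'']=g_if'(0)$. The contribution equals~\eqref{eq:corr} up to $O(h^5)$, so it is removed on passing from $K_n^0$ to $K_n$. By reflection, the last row of $W_n$ removes the contribution of $\xi=1$. Thus $\|K_n\bsf-\bsu\|_\infty=O(h^5)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

With suitable corners, the seven-diagonal stencil of~\cite{KEA} already has the highest order that a totally nonnegative beam scheme can have on a uniform mesh. Only the error constant can be improved. It is $21/720$ for seven diagonals, its optimum decreases to $11/720$ as the near Toeplitz band widens, and it is $1/720$ for the best scheme of any form.

Two questions remain. We do not know the highest order of a TN beam scheme when the mesh may be chosen freely; Theorem~\ref{thm:five} shows that it is at least five. For odd $m\ge3$, we have not determined whether the bounds of Theorem~\ref{thm:main} are attained.

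\end{document}
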